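# Layerwise Is Enough: End-to-End Limits of Weight Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-training quantizers usually minimize the error of one layer at a time, although only the output of the network matters. We determine how much this can lose in the worst case over networks and data.

We construct a spectrally normalized ReLU network of width $O(n)$ and depth $O(\log^* n)$ that follows an $n\times n$ layer. For every proxy Hessian $H$ and every bit width short of superpolynomial precision, the best achievable squared error at the network's scalar output equals the reverse waterfilling bound for the *layerwise* proxy, up to a factor $2^{O(\log^* n)}$. The lower bound holds for every compression method, even one that knows the whole network and the data distribution and changes the inference procedure.

At fixed depth $L$ and isotropic $H$, the optimal worst-case squared error at $b$ bits per weight is $4^{-b}/\log^{(\Theta(L))}n$, where the logarithm is iterated $\Theta(L)$ times. The lower bound has two steps: (1) a test of incoherence in the Hadamard basis, which one ReLU layer performs but which no small set of coordinates can predict; (2) a hiding procedure that uses this test to shrink the decoder's information exponentially every three layers.

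## 1 Introduction

QuIP [1], like AdaRound [2] and OPTQ [3], replaces a weight matrix $W$ by a low-precision $\hat W$ with small proxy loss
$$\ell(\hat W)=\operatorname{tr}\big((\hat W-W)H(\hat W-W)^T\big),$$
where $H$ is the second moment of the layer's input. The limits of this objective are now well understood [5, 6].

Chee et al. [1] list it as a limitation that the proxy treats layers separately, and they ask whether other objectives could do better. They also observe that two-bit quantization improves as models grow. Both points concern one quantity: the smallest error *at the output of the network* that $b$ bits per weight allow.

There is reason to expect a large gain. The proxy charges for all $n$ coordinates of a layer's output, while a logit is one number. To first order, isotropic rounding noise contributes only a $1/n$ fraction of its energy to that number.

We show that in the worst case almost none of this gain exists. A few ReLU layers, none of which expands distances, can make one output number nearly as expensive to preserve as the whole layer. The gain that remains is an iterated logarithm of the width, and the number of iterations is proportional to the depth.

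**Contributions.** (1) We prove that the layerwise waterfilling bound is an end-to-end lower bound, up to $2^{O(\log^*n)}$, for every Hessian and every compression method (Theorem 2). (2) We show that an iterated-logarithmic gain is attainable at every fixed depth, so the form of the bound is correct (Theorem 7). (3) We deduce that a worst-case two-bit guarantee needs a width that is a tower of exponentials of height linear in the depth (Section 5.2).

## 2 Related Work

**Layerwise guarantees.** QuIP bounds the proxy by the spectrum of $H$ under incoherence [1]. Zhang et al. give error bounds for OPTQ [4]. For Gaussian weights, WaterSIC comes within 0.255 bit of reverse waterfilling at high rate [5], and a universal codebook comes within 0.11 bit [6]. The lower bounds in [5, 6, 7] concern the error of a layer. They do not bound the error of a scalar output.

**End-to-end objectives.** BRECQ [8], YAQA [9] and DiscQuant [10] use block-level or model-level information. Our lower bound covers these methods, and also fine-tuning and distillation.

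**Description length of networks.** The closest earlier lower bounds that we know come from shattering [11, 12]. In our normalization they force about $n^2$ bits only when the squared error is about $1/n$ or smaller. Theorem 2 does so at squared error $2^{-O(\log^*n)}$, and gives the dependence on $b$ and $H$.

**Techniques.** Our hiding round descends from the hidden matching, hypermatching and partition problems [13, 14, 15]. The test in Section 4.1 is an instance of bounded indistinguishability [16]. It combines the polynomial method for collisions [17], Zhandry's small-range distributions [18], and the quadratically spaced nodes of Špalek's dual polynomial [19]. The bit-plane argument follows augmented indexing [20].

The upper bound uses Wilson's layered coupling [21] as a quantizer, in the manner of [22]. Its extrapolation step is in the spirit of SIMEX [23] and of bias reduction in Gaussian shift models [24]. It extrapolates in the correlation between replicas, with the noise level held fixed.

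## 3 End-to-End Quantization: Optimality of the Layerwise Proxy

Logarithms are base 2. We write $\log^{(R)}$ for the $R$-fold iterate of $x\mapsto\max(2,\log x)$, and $\log^*n$ for the least $R$ with $\log^{(R)}n=2$. The norms $|\cdot|$ and $\|\cdot\|$ are Euclidean and spectral. The letters $C,C_0,C_1,\dots$ denote absolute constants. Throughout, $n$ is a power of two larger than an absolute constant. All proofs are in the Supplement.

### 3.1 The End-to-End Objective

**Definition 1.** A *head of depth $L$* is a map $g:\mathbb R^{3n}\to\mathbb R$ of the form
$$g(u)=v^T\operatorname{ReLU}(A_L\cdots\operatorname{ReLU}(A_1u)),\qquad \|A_l\|\le1,\quad |v|\le1,$$
with hidden widths at most $2n$. For $W\in\mathbb R^{n\times n}$, the network is $f_W(x,r)=g(Wx,r)$. Here $x\in\mathbb R^n$ is the input of the layer, and $r\in\mathbb R^{2n}$ bypasses the layer as a residual stream does. Both lie in the unit ball.

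**Definition 2.** Fix $g$ and $H\succeq0$ with $\operatorname{tr}H=1$. A *$b$-bit quantizer* is a pair of measurable maps that share a random seed and may depend on $g$ and $H$.

- The encoder sees $W$ and the distribution $\mathcal P$ of $(x,r)$. It outputs one of at most $2^{bn^2}$ messages.
- The decoder sees the message and a fresh input $(x,r)\sim\mathcal P$. It outputs a number $\hat f$.

The optimal end-to-end loss is
$$\mathcal L(g,H,b)=\inf_{\text{quantizers}}\ \sup_{\|W\|\le1,\ \mathbf E_{\mathcal P}[xx^T]=H}\ \mathbf E\big[(\hat f-f_W(x,r))^2\big].$$

The decoder has the head in full precision. It need not form any matrix $\hat W$, and its running time is unrestricted.

Let $\lambda_j$ be the eigenvalues of $H$. The layerwise benchmark is reverse waterfilling,
$$D(H,b)=\min\Big\{\sum_j\lambda_j4^{-b_j}:\ b_j\ge0,\ \sum_jb_j=bn\Big\}.\tag{1}$$
At the minimum, $\lambda_j4^{-b_j}=\min(\lambda_j,\tau)$ for a water level $\tau$. In particular, $D(I/n,b)=4^{-b}$.

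**Lemma 1.** For every head, $\mathcal L(g,H,b)\le9D(H,b)$. This is achieved by an encoder that sees only $W$ and $H$, followed by the ordinary forward pass.

### 3.2 Optimality with a Spectral Bound

**Theorem 2.** Let $1\le R\le\log^*n$ and $L\ge3R+5$. There is a head $g$ of depth $L$ such that, for all $H$ and $b>0$ with $D(H,b)\ge n^{-\log n}$,
$$\mathcal L(g,H,b)\ \ge\ \frac{D(H,b)}{\big(2^R\log^{(R)}n\big)^{C}}.$$
In particular, for every $L\ge3\log^*n+5$ there is a head of depth $L$ with
$$2^{-O(\log^*n)}D(H,b)\ \le\ \mathcal L(g,H,b)\ \le\ 9D(H,b).$$

**Remarks.** One head serves all Hessians and bit widths. For isotropic $H$, no method saves more than $O(\log^*n)$ bits per weight over layerwise quantization on this head. The proof uses only the entropy of the message, so it also covers entropy coding.

## 4 End-to-End Quantization: Hiding the Output With Incoherence Tests

The head recovers one hidden sign from a column of $W$. The input $r$ says how the entries of the column are to be combined. Since the encoder does not know which $r$ will be drawn, it cannot store the few combinations that will matter.

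### 4.1 An Incoherence Test That Few Coordinates Cannot Predict

Let $\mathsf H_t$ be the orthogonal Walsh–Hadamard matrix of order $t$, and let
$$F(z)=\|\mathsf H_tz\|_1/t .$$
For a sign vector $z$, this is large when $z$ is incoherent in the Hadamard basis. It is small when a few outliers carry the energy. The function $F$ takes one ReLU layer to compute and is 1-Lipschitz in the root-mean-square (RMS) norm.

Call two laws on $\{\pm1\}^t$ *$k$-wise indistinguishable* if they agree on every set of $k$ coordinates.

**Lemma 3.** Let $k\ge16$ be a power of two and $t=2^{12}k^{14}$. There are $k$-wise indistinguishable laws $\mu_+,\mu_-$ on $\{\pm1\}^t$, with unbiased coordinates, such that
$$\mu_+(F\ge1/4)\ge1-9/k,\qquad \mu_-(F\le1/8)\ge1-9/k.$$

The gap is constant, while $k$ is a power of $t$. Parity cannot play this role, because its Lipschitz constant grows with the number of bits.

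### 4.2 Amplification via Hidden Shifts

> **Algorithm 1: One hiding round**
>
> **Require:** $c\in\{\pm1\}^N$ with $N=\kappa tM$, $\kappa\ge2$ and $M=2^m$; laws $\mu_\pm$ on $\{\pm1\}^t$.
>
> 1. Split the coordinates into $t$ *parts*, each made of $M$ *buckets* of size $\kappa$. Index the buckets by $(i,u)\in[t]\times\mathbb F_2^m$.
> 2. Select a uniform coordinate $s(i,u)$ in each bucket. Draw uniform shifts $a_1,\dots,a_t\in\mathbb F_2^m$.
> 3. For each $u$, draw a uniform sign $c'_u$, and then $z_u\sim\mu_{c'_u}$.
> 4. Set $y_{u,i}=z_{u,i}\,c_{s(i,u+a_i)}$.
> 5. **Return** the new string $c'\in\{\pm1\}^M$ and the transcript $T=(s,a,y)$.

All draws use fresh randomness. *Block $u$* consists of the buckets $(i,u+a_i)$, $i\in[t]$. Anyone who knows $c$ and $T$ can recover every $z_u$. The next lemma shows that partial knowledge of $c$ reveals very little.

Write $\mathrm{Ent}$ for Shannon entropy and $h$ for the binary entropy function. Let $\mathrm{Ent}_\infty(c\mid V)=-\log\mathbf E\max_c\mathbf P(c\mid V)$.

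**Lemma 4.** Let $(c,V)$ have any joint law, and let $\mu_\pm$ be $k$-wise indistinguishable. For every $\theta\in(0,1)$, Algorithm 1 satisfies $I(c';V,T)\le\delta M$, where
$$\delta^2=\sum_{j>k}\binom tj\theta^j+2^{\,2t+\frac N\kappa+N(1-\frac1\kappa)h(\frac{1-\theta}2)-\mathrm{Ent}_\infty(c\mid V)}.$$

With Lemma 3, one round turns an information rate of $k^{-O(1)}$ into $2^{-k}$. The next round can therefore use an exponentially larger $k$.

Fix $R$ as in Theorem 2. Call a power of two $K$ *admissible* if
$$C_0\,16^R\log^{(R)}n\le K\le2\log^3n,$$
where $C_0$ is sufficiently large. For $1\le l\le R$, let $K_l$ be the least power of two that is at least $\max(K,\log^{(R+1-l)}n)$, and put $k_l=K_l^6$. Then
$$K_1=K,\qquad K_{l+1}\le2^{K_l},\qquad K_R\ge\log n.\tag{2}$$

> **Algorithm 2: Hiding one sign**
>
> **Require:** $c^0\in\{\pm1\}^n$; an admissible $K$.
>
> 1. Run Algorithm 1 on $c^0$ with $\kappa=K$, $t=K^3$, and $\mu_\pm$ uniform on the strings with product $\pm1$. Call the result $c^1$.
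> 2. For $l=1,\dots,R$, run Algorithm 1 on $c^l$ with $\kappa=2$ and the laws of Lemma 3 for $k=k_l$. Call the result $c^{l+1}$.
> 3. Draw a uniform sign $\xi$.
> 4. **Return** $\xi$ and the transcript $T$, which consists of all round transcripts and $\xi c^{R+1}$.

Each round divides the length by a polylogarithmic power of two. Since $R\le\log^*n$, every string has length at least $\sqrt n$.

**Lemma 5.** Suppose $\mathrm{Ent}(c^0\mid V)\ge12n/K$. Then every predictor of $\xi$ from $(V,T)$ is wrong with probability at least $1/K$.

### 4.3 Recovering the Sign With a Network

The hidden shifts can be carried out with fixed weights, because a shift is a sign change in the Hadamard basis. Each round in step 2 of Algorithm 2 then takes three layers of bounded norm, however large $k_l$ is.

Fix $C_1\ge4$ such that an $n\times n$ matrix with independent entries uniform on $[-1,1]$ has norm at most $C_1\sqrt n$ with probability at least $1-2e^{-n}$. Write a uniform vector $w\in[-1,1]^n$ as $\sum_{p\ge1}2^{-p}c_p$. The *bit planes* $c_p\in\{\pm1\}^n$ are independent and uniform.

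**Lemma 6.** There is a head $g$ of depth $3R+5$ with the following property. Take any $p\ge1$ and any admissible $K$, and run Algorithm 2 on $c_p$. There is an $r$ in the unit ball, determined by $(p,K,T,c_1,\dots,c_{p-1})$, such that
$$Y=2^pK^{C_2}\,g\big(w/(C_1\sqrt n),\,r\big)\qquad\text{satisfies}\qquad \mathbf E(Y-\xi)^2\le9K^{-4}.$$
The constant $C_2$ does not depend on $C_0$.

By Lemmas 5 and 6, an accurate quantizer must store almost all of each leading bit plane of each important column. Summing over planes and columns gives Theorem 2.

## 5 Extensions and Further Analyses

### 5.1 The Iterated Logarithm Is Attained

At fixed depth, the loss factor in Theorem 2 cannot be replaced by a constant.

**Theorem 7.** For every $b\ge1$, every $H$ and every head $g$ of depth $L$,
$$\mathcal L(g,H,b)\le\frac{C\,16^L\,4^{-b}}{\big(\log^{(3L+1)}n\big)^2}.$$
The encoder sees only $W$, and the bound holds for each input separately.

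The encoder makes its error Gaussian. Averaging independent noisy copies of a preactivation would remove the bias of a ReLU, but the decoder has only one copy. By adding noise it can produce *correlated* copies, and it extrapolates to correlation zero. The next lemma makes the cost of this step independent of the dimension.

**Lemma 8.** Let $m\ge2$, and let $\zeta_1,\dots,\zeta_m$ be jointly Gaussian standard vectors in $\mathbb R^d$ with $\mathbf E[\zeta_a\zeta_{a'}^T]=\rho I$ for $a\ne a'$. Let $f_1,\dots,f_m$ be complex functions in Gaussian $L^m$. Then $\rho\mapsto\mathbf E\prod_af_a(\zeta_a)$ extends holomorphically from $[0,3/4]$ to
$$\Omega_m=\{\rho\in\mathbb C:\operatorname{dist}(\rho,[0,3/4])<1/(4m^2)\},$$
where it is bounded by $2\prod_a\|f_a\|_{L^m}$.

**Remarks.** Fix $L\ge8$, put $R=\lfloor(L-5)/3\rfloor$, and let $n$ be large. Uniformly in $1\le b\le\frac12\log^2n$, Theorems 2 and 7 give
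$$\frac{c_L\,4^{-b}}{(\log^{(R)}n)^C}\ \le\ \sup_g\mathcal L(g,I/n,b)\ \le\ \frac{C_L\,4^{-b}}{(\log^{(3L+1)}n)^2},$$
where $c_L,C_L>0$ depend only on $L$.

### 5.2 Whole Networks and Gradient Proxies

**Two bits for the whole network.** For $L\ge8$, the network has at most $5Ln^2$ weights. Compressing all of them jointly at two bits each is therefore a special case of Definition 2 with $b=10L$. For large $n$, Theorem 2 shows that a worst-case squared error of $\varepsilon$ requires
$$\log^{(R)}n\ge c_L\varepsilon^{-1/C},\qquad R=\lfloor(L-5)/3\rfloor.$$
The width must be a tower of height $R$. So width and norm bounds alone do not explain why large models tolerate two bits.

**Gradient proxies.** Every network in Definition 1 has $\|\nabla_Wf_W\|_F\le1$. For $b\ge4$, the encoder of Lemma 9 therefore gives $\mathbf E\langle\nabla_Wf_W,\hat W-W\rangle^2\le144\cdot4^{-b}/n$. At $H=I/n$, this linearized end-to-end objective can be $n^{1-o(1)}$ times smaller than the best achievable error, already at depth 8.

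## 6 Conclusion

In the worst case over ReLU networks and data, preserving one output costs essentially as many bits as preserving the entire layer. The possible gain is an iterated logarithm of the width, with a number of iterations linear in the depth. Any larger provable gain from cross-layer quantization must use further structure of the model or the data.

The exact number of iterations per layer remains open. So does the question of whether $2^{O(\log^*n)}$ can be replaced by a constant at large depth.

## References

[1] J. Chee, Y. Cai, V. Kuleshov, C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. NeurIPS 2023.

[2] M. Nagel et al. Up or down? Adaptive rounding for post-training quantization. ICML 2020.

[3] E. Frantar, S. Ashkboos, T. Hoefler, D. Alistarh. OPTQ: Accurate quantization for generative pre-trained transformers. ICLR 2023.

[4] H. Zhang, S. Zhang, I. Colbert, R. Saab. Provable post-training quantization: Theoretical analysis of OPTQ and Qronos. arXiv:2508.04853.

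[5] E. Lifar, S. Savkin, O. Ordentlich, Y. Polyanskiy. WaterSIC: Information-theoretically (near) optimal linear layer quantization. arXiv:2603.04956.

[6] A. Harbuzova, O. Ordentlich, Y. Polyanskiy. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790.

[7] Lower bounds on layerwise calibration error in post-training neural-network weight quantization. arXiv:2612.31837.

[8] Y. Li et al. BRECQ: Pushing the limit of post-training quantization by block reconstruction. ICLR 2021.

[9] A. Tseng, Z. Sun, C. De Sa. Model-preserving adaptive rounding. 2025.

[10] J. Chee et al. DiscQuant: A quantization method for neural networks inspired by discrepancy theory. 2025.

[11] A. Daniely, E. Granot. Generalization bounds for neural networks via approximate description length. arXiv:1910.05697.

[12] G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233.

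[13] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC 2007.

[14] E. Verbin, W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. SODA 2011.

[15] J. Doriguello, A. Montanaro. Exponential quantum communication reductions from generalizations of the Boolean hidden matching problem. TQC 2020.

[16] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO 2016.

[17] S. Aaronson, Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. JACM 2004.

[18] M. Zhandry. How to construct quantum random functions. FOCS 2012.

[19] R. Špalek. A dual polynomial for OR. 2008.

[20] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. JCSS 1998.

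[21] D. B. Wilson. Layered multishift coupling for use in perfect sampling algorithms. 2000.

[22] M. Hegazy, C. T. Li. Randomized quantization with exact error distribution. ITW 2022.

[23] J. R. Cook, L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. JASA 1994.

[24] V. Koltchinskii, M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767.

---

# Supplement

## A Limitations

The results are worst-case and asymptotic. The constants are not optimized, and we report no experiments. The hard data distribution depends on $W$, and the construction uses the homogeneity of ReLU. Cross-layer methods may still help on particular trained models. The decoder of Theorem 7 establishes a limit and is not practical.

## B Proofs

### Subsection 3.1 (The End-to-End Objective)

**Proof of Lemma 1.** Let $\psi_j$ be orthonormal eigenvectors of $H$, and let $b_j$ solve (1). For $\varepsilon\le1$, the unit ball has an $\varepsilon$-net of size at most $(3/\varepsilon)^n$. For $\varepsilon>1$, one point suffices. So each $W\psi_j$ can be rounded to within $3\cdot2^{-b_j}$ using at most $2^{b_jn}$ points. Since $g$ is 1-Lipschitz, the loss is at most
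$$\ell(\hat W)=\sum_j\lambda_j|(\hat W-W)\psi_j|^2\le9D(H,b).\qquad∎$$

### Subsection 3.2 (Optimality with a Spectral Bound)

**Proof of Theorem 2.** Take $g$ from Lemma 6, and append identity layers to reach depth $L$. They act on nonnegative vectors and change nothing. Fix a quantizer. Since $|f_W|\le\sqrt2$, we may assume $|\hat f|\le2$.

Let $b_j$ and $\tau$ solve (1). Put $D=D(H,b)$ and $P_j=\lceil b_j\rceil+2$. Since $\tau\ge D/n$, we have $P_j\le\log^2n+3$. Let $K_{\min}$ and $K_{\max}\ge\log^3n$ be the extreme admissible values, and let $C_3=\lceil2C_2+2\rceil$. For $1\le p\le P_j$ define
$$K_{j,p}=\min\big(K_{\min}2^{\lfloor(P_j-p)/C_3\rfloor},\ K_{\max}\big).$$
For $C_0$ and $n$ large,
$$\sum_{p\le P_j}\frac{12}{K_{j,p}}\le\frac{24C_3}{K_{\min}}+\frac{12P_j}{K_{\max}}\le1.\tag{3}$$

*The instance.* Let $W\psi_j=w_j/(C_1\sqrt n)$, where the $w_j$ are independent and uniform on $[-1,1]^n$. Let $c_{j,p}$ be their bit planes. Given $W$, define $\mathcal P_W$ by the following steps.

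1. Choose $j$ with probability $\lambda_j$, and set $x=\psi_j$.
2. Choose $p\le P_j$ with probability $2^{p-P_j-1}$. With the remaining probability, set $r=0$ and stop.
3. Run Algorithm 2 on $c_{j,p}$ with $K=K_{j,p}$, and take $r$ from Lemma 6.

Then $\mathbf E[xx^T]=H$. Since $\mathcal P_W$ is determined by $W$, the message $\Pi$ is a function of $W$ and the seed. If $\|W\|>1$, let $\Pi$ be a fixed message. Since $|W\psi_j|\le1$ always, this event contributes at most $32e^{-n}$ to the average loss.

*Counting information.* Let $I_j=I(w_j;\Pi\mid\text{seed})/n$. Independence of the columns gives $\sum_jI_j\le bn$. Define
$$V_{j,p}=(\Pi,\text{seed},c_{j,1},\dots,c_{j,p-1}),\qquad \gamma_{j,p}=\mathrm{Ent}(c_{j,p}\mid V_{j,p})/n\in[0,1].$$
The chain rule gives $\sum_{p\le P_j}\gamma_{j,p}\ge P_j-I_j$. Call a plane *deficient* if $\gamma_{j,p}\ge12/K_{j,p}$. By (3), column $j$ has at least $P_j-I_j-1\ge b_j+1-I_j$ deficient planes.

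*The cost of a deficient plane.* Condition on such a pair $(j,p)$, and write $K=K_{j,p}$. The number $\hat Y=2^pK^{C_2}\hat f$ is a function of $(V_{j,p},T)$. By Lemma 5, its sign differs from $\xi$ with probability at least $1/K$. Lemma 6 then gives
$$\|\hat Y-Y\|_{L^2}\ge K^{-1/2}-3K^{-2}\ge1/K.$$
The conditional loss is therefore at least $4^{-p}K^{-C_3}$. Since $K^{C_3}\le K_{\min}^{C_3}2^{P_j-p}$, this plane contributes at least
$$\lambda_j2^{p-P_j-1}4^{-p}K^{-C_3}\ \ge\ \tfrac12\lambda_j4^{-P_j}K_{\min}^{-C_3}\ \ge\ 2^{-7}K_{\min}^{-C_3}d_j$$
to the average loss, where $d_j=\lambda_j4^{-b_j}$.

*Summation.* We have $d_j\le\tau$ and $d_jb_j=\tau b_j$. Hence
$$\sum_jd_j(b_j+1-I_j)\ge D+\tau bn-\tau\sum_jI_j\ge D.$$
The worst-case loss is thus at least $2^{-7}K_{\min}^{-C_3}D-32e^{-n}$. The last term is negligible because $D\ge n^{-\log n}$. Finally, $K_{\min}\le2C_016^R\log^{(R)}n$. ∎

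### Subsection 4.1 (An Incoherence Test That Few Coordinates Cannot Predict)

**Proof of Lemma 3.** Let $A=64k^7=2^m$, so that $t=A^2$. To a map $\phi:\mathbb F_2^m\to\mathbb F_2^m$ associate the string
$$z(u,w)=\pm(-1)^{\langle\phi(u),w\rangle},\qquad u,w\in\mathbb F_2^m,$$
with one uniform global sign. Its Hadamard transform at $(u',w')$ is
$$\pm\sum_{u:\ \phi(u)=w'}(-1)^{\langle u,u'\rangle}.$$
Let $Q_\infty$ be the law of $z$ for a uniform $\phi$. Let $Q_d$ be its law when $\phi$ is the composition of independent uniform maps $\mathbb F_2^m\to[d]\to\mathbb F_2^m$.

*The test.* Each value with exactly one preimage contributes $1/A$ to $F$. Under $Q_\infty$, the number of such values has mean at least $A/e$. It changes by at most 2 when one value of $\phi$ changes. McDiarmid's inequality gives
$$Q_\infty(F<1/4)\le e^{-A/200}\le1/k.$$
Under $Q_d$, the transform has norm $A$ and at most $dA$ nonzero entries. So $F\le\sqrt{d/A}$, which is $1/8$ for $d=d_0:=k^7$.

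*Interpolation.* Any $k$ coordinates of $z$ depend on at most $k$ values of $\phi$. A uniform map into $[d]$ induces a given partition of $k$ points into $i$ classes with probability $d(d-1)\cdots(d-i+1)/d^k$. So each $k$-coordinate marginal of $Q_d$ is a polynomial in $1/d$ of degree at most $k$. Its value at $0$ is the corresponding marginal of $Q_\infty$.

Put $d_j=\lfloor k^5/j^2\rfloor$ for $1\le j\le k$. By Lagrange interpolation, $Q_\infty$ and $\sum_{j=0}^k\alpha_jQ_{d_j}$ have the same $k$-coordinate marginals, where
$$\alpha_j=\prod_{i\ne j}\frac{d_j}{d_j-d_i},\qquad\sum_{j=0}^k\alpha_j=1.$$
For distinct $i,j\ge1$ we have $k^5|i^{-2}-j^{-2}|\ge k^2$. Hence $|d_i-d_j|\ge(1-k^{-2})k^5|i^{-2}-j^{-2}|$. For $j\ge1$, the factor with $i=0$ has modulus at most $2/k^2$. Therefore
$$|\alpha_j|\le\frac2{k^2}\cdot2\prod_{1\le i\le k,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac4{k^2}\cdot\frac{2\,k!^2}{(k-j)!\,(k+j)!}\le\frac8{k^2}.$$
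Thus $\sum_{j\ge1}|\alpha_j|\le8/k$ and $\alpha_0>0$.

Let $\mu_+$ and $\mu_-$ be the normalizations of
$$Q_\infty+\sum_{\alpha_j<0}|\alpha_j|Q_{d_j}\qquad\text{and}\qquad\sum_{\alpha_j>0}\alpha_jQ_{d_j}.$$
These measures have equal mass and equal $k$-coordinate marginals. After normalization, they give weight at least $1-8/k$ to $Q_\infty$ and $Q_{d_0}$ respectively. ∎

### Subsection 4.2 (Amplification via Hidden Shifts)

**Proof of Lemma 4.** The bits $c'_u$ are independent, so
$$I(c';V,T)\le\sum_uI(c'_u;V,T,c'_{-u}).$$
Fix $u$. We bound its term by $\delta$.

*A decoy selection.* Let $\tilde s$ agree with $s$ outside block $u$. In each bucket of block $u$, let $\tilde s$ be uniform among the $\kappa-1$ coordinates not chosen by $s$. Then $\tilde s$ is a uniform selection, independent of $(c,V,a)$. Disclose
$$Z=(V,\ \tilde s,\ \text{the bits of $c$ selected by $\tilde s$}).$$
Let $S_i$ be the set of undisclosed coordinates in part $i$, and let $j_i=s(i,u+a_i)$. Given $(c,Z)$, the coordinates $j_1,\dots,j_t$ are independent, and $j_i$ is uniform on $S_i$.

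The pair $(s,a)$ is determined by $(\tilde s,j)$, and all bits of $c$ used in the other blocks are disclosed. Hence $(V,T,c'_{-u})$ can be generated from $(Z,j,y_u)$ with independent randomness. Also, $c'_u$ is independent of $(Z,j)$. So the term is at most $I(c'_u;y_u\mid Z,j)$.

*Fourier bound.* The information about a uniform bit is at most the total variation distance between the two conditional laws. For $J\subseteq[t]$, let $\beta_J=\mathbf E[\prod_{i\in J}c_{j_i}\mid Z,j]$. The two laws of $y_u$ have Fourier coefficients $\hat\mu_\pm(J)\beta_J$, and these agree for $|J|\le k$. By Cauchy–Schwarz and Parseval,
$$I(c'_u;y_u\mid Z,j)^2\le\sum_{|J|>k}\mathbf E\beta_J^2 .$$
Let $\bar c$ be a conditionally independent copy of $c$ given $Z$. Let $q_i$ be the average of the entrywise product $c\bar c$ over $S_i$. Then $\mathbf E\beta_J^2=\mathbf E\prod_{i\in J}q_i$. With $\Theta=\frac1t\sum_i|q_i|$, Maclaurin's inequality bounds the sum by
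$$\sum_{j>k}\binom tj\theta^j+2^t\,\mathbf P(\Theta>\theta).$$

*The overlap.* Disclosing $N/\kappa$ bits multiplies the guessing probability by at most $2^{N/\kappa}$. So each possible value of $c\bar c$ has probability at most $2^{N/\kappa-\mathrm{Ent}_\infty(c\mid V)}$.

Let $N'=N(1-1/\kappa)$. If $\Theta>\theta$, then after negating some of the sets $S_i$, the string $c\bar c$ has at most $(1-\theta)N'/2$ minus signs. At most $2^{t+N'h((1-\theta)/2)}$ strings have this property. A union bound finishes the proof. ∎

**Proof of Lemma 5.** We first record how to pass from entropy to min-entropy. For $c\in\{\pm1\}^N$, let $\iota=\log(2^N\mathbf P(c\mid V))$. Since $\mathbf E2^{-\iota}\le1$, the negative part of $\iota$ has mean at most 1. For $d>0$ and $E=\{\iota\le d\}$, it follows that
$$\mathbf P(E^c)\le\frac{N-\mathrm{Ent}(c\mid V)+1}{d}.\tag{4}$$
Under $\mathbf P(\cdot\mid E)$, the guessing probability is at most $2^{d-N}/\mathbf P(E)$, so
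$$\mathrm{Ent}_\infty(c\mid V)\ge N-d+\log\mathbf P(E).\tag{5}$$
Below, $V_l$ denotes $V$ together with the transcripts that produced $c^l$, and $N_l\ge\sqrt n$ is the length of $c^l$. The parameters $K$, $k_l$ and $t$ are all polylogarithmic in $n$.

*The parity round.* Apply (4) to $c^0$ with $d=n(1-6/K)$. This gives an event $E_0$ of probability at least $3/K$. Condition on it. By (5), $\mathrm{Ent}_\infty(c^0\mid V)\ge4n/K$.

The parity laws are $(t-1)$-wise indistinguishable. Apply Lemma 4 with $\theta=1-2/K^2$, and use $h(K^{-2})\le2/K$. This gives
$$\delta^2\le e^{-2K}+2^{2K^3-n/K}\le4^{-K}.$$
Hence $I(c^1;V_1)\le2^{-K}N_1\le k_1^{-100}N_1$.

*The remaining rounds.* Suppose $c^l$ is uniform and $I(c^l;V_l)\le k^{-100}N$, where $k=k_l$ and $N=N_l$. Apply (4) with $d=k^{-50}N$, and condition on the resulting event. This changes the law by at most $2k^{-50}$ in total variation. By (5), the min-entropy is now at least $N-k^{-50}N-1$.

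Apply Lemma 4 with $\theta=k^{-20}$. Since $t\le k^{15}$ and $h(\frac{1-\theta}2)\le1-\theta^2/2$,
$$\delta^2\le\sum_{j>k}k^{-5j}+2^{\,2t+1+k^{-50}N-k^{-40}N/4}\le4^{-k}.$$
The new string $c^{l+1}$ is uniform. For $l<R$, (2) gives $2^{-k_l}\le2^{-600K_l}\le k_{l+1}^{-100}$, so the induction continues.

*The sign.* At the end, $I(c^{R+1};V_{R+1})\le n2^{-\log^6n}$. By Pinsker's inequality, the pair is within $1/20$ in total variation of one in which $c^{R+1}$ is uniform and independent of $V_{R+1}$. In that case $\xi$ is independent of $(V,T)$.

The conditionings after $E_0$ cost at most $2RK^{-50}\le1/20$ in total. So under $\mathbf P(\cdot\mid E_0)$, every predictor errs with probability at least $2/5$. Under $\mathbf P$, it errs with probability at least $(2/5)(3/K)\ge1/K$. ∎

### Subsection 4.3 (Recovering the Sign With a Network)

**Proof of Lemma 6.** We store a vector of length $N$ divided by $\sqrt N$. ReLU commutes with this scaling, so all norms below may be computed in the RMS norm. We first build one *branch* for a fixed $K$, ignoring the norm constraints.

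*Gates.* The gate
$$\operatorname{cl}(u,\alpha)=\operatorname{ReLU}(u+\alpha)-\operatorname{ReLU}(u-\alpha)-\alpha$$
clamps $u$ to $[-|\alpha|,|\alpha|]$ and multiplies the result by the sign of $\alpha$. It is 1-Lipschitz in $u$ and vanishes when $\alpha=0$.

A control vector $q$, determined by $T$, lists the constant 1 and the second arguments of all gates. It is carried through the layers using $q=\operatorname{ReLU}(q)-\operatorname{ReLU}(-q)$.

*The shift layer.* Put $B=K^{12}$. In part $i$, apply $\mathsf H_M$, then $\operatorname{cl}(\cdot,B(-1)^{\langle\omega,a_i\rangle})$ at each frequency $\omega$, then $\mathsf H_M$ again. This map is 1-Lipschitz. If no coefficient is clamped, it is the shift by $a_i$.

Its ideal input is a shifted copy of $(z_{u,i})_u$, which is a vector of independent uniform signs. The Hadamard coefficients of such a vector have fourth moment at most 3. So clamping causes an RMS error of at most $\sqrt3/B$. Here and below, RMS errors also average over the randomness.

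*The parity round.* The vector $\tilde w=2^p(w-\sum_{p'<p}2^{-p'}c_{p'})$ has entries uniform on $[-2,2]$, and its signs are $c_p$. We use four layers.

1. Compute $\operatorname{ReLU}(\tilde w\pm2)$, with the plus sign exactly at the selected coordinates. Summing a bucket and subtracting 2 gives its selected entry.
2. Apply $\operatorname{cl}(B\,\cdot,y_{u,i})$ to the selected entry of bucket $(i,u+a_i)$. This gives $z_{u,i}$ with RMS error at most $B^{-1/2}$.
3. Apply the shift layer.
4. Apply to the sum of each block the piecewise linear function that interpolates parity at $-t,-t+2,\dots,t$ and is constant outside $[-t,t]$. It is 1-Lipschitz and uses $t+1$ ReLUs.

Let $e_l$ be the RMS error of the estimate of $c^l$, after clamping to $[-1,1]$. The block sum is $t$-Lipschitz in the RMS norm, so
$$e_1\le K^3(B^{-1/2}+\sqrt3/B)\le2K^{-3}.$$

*Each remaining round.* We use three layers.

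1. In each bucket, add two gates. The selected coordinate has $\alpha$ equal to its mask sign, and the other has $\alpha=0$. This clamps, selects and masks at once.
2. Apply the shift layer.
3. Compute $16F-3$ on each block.

The selection is independent of the earlier errors. On an exact block $z_u$, the clamped value of $16F-3$ equals $c^{l+1}_u$ except with probability $9/k_l$, by Lemma 3. Therefore
$$e_{l+1}\le16(e_l+\sqrt3/B)+6k_l^{-1/2}\le16e_l+7K^{-3}.$$
Since $K\ge16^R$, we obtain $e_{R+1}\le3K^{-2}$.

*The output.* One last layer applies gates with $\alpha=\xi c^{R+1}$, and the readout averages them. The result $Y$ satisfies $\mathbf E(Y-\xi)^2\le9K^{-4}$. The depth is $3R+5$. The output is zero when $q=0$.

*Assembly.* Use one branch for each admissible $K$. All branches share the $n$ first-layer neurons $\operatorname{ReLU}((Wx+r_0)/\sqrt2)$, where $Wx=w/(C_1\sqrt n)$ and
$$r_0=\Big(-\sum_{p'<p}2^{-p'}c_{p'}\pm2^{1-p}\Big)\Big/(C_1\sqrt n),\qquad|r_0|\le\tfrac12.$$
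These neurons store $\operatorname{ReLU}(\tilde w\pm2)$ multiplied by $2^{-p}/(\sqrt2C_1)$.

Apart from them, branch $K$ has width and control dimension $O(n/K)$. For $C_0$ large, these sum to at most $n$ over all branches. So the dimensions in Definition 1 suffice.

In branch $K$, the vector $q$ and a bounded number of matrices have norm $K^{O(1)}$. The other matrices have norm $O(1)$. Since $K\ge16^R$, the product of all these norms is $K^{O(1)}$.

Let $r$ consist of $r_0$, the control $2^{-p}K^{-C}q$ for the chosen branch, and zero for the other branches. For $C$ large, $|r|\le1$. Scale the shared neurons on entry to the branch so that they match the control. This scaling does not depend on $p$. By homogeneity, the branch now outputs $2^{-p}K^{-C}Y$, and the other branches output zero.

The first layer maps $(Wx,r_0,q)$ to $(Wx+r_0,q,-q)/\sqrt2$ and has norm 1. Divide every later branch matrix, and the readout, by its norm. Divide the entry matrix and the readout by a further factor $K$. Since $\sum_KK^{-2}\le1$, the stacked entry matrices and the concatenated readouts have norm at most 1. All other layers are block diagonal, so the result is a head. Shrinking each readout if necessary makes the output exactly $2^{-p}K^{-C_2}Y$. ∎

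### Subsection 5.1 (The Iterated Logarithm Is Attained)

**Lemma 9.** For each $b\ge1$ there are $\sigma\le256\cdot2^{-b}$ and a $b$-bit encoder with the following property. For every $\|W\|\le1$, the decoder obtains $\hat W=W+\sigma G/\sqrt n$, where $G$ has independent standard Gaussian entries. For $b\ge4$ this always succeeds, with $\sigma=12\cdot2^{-b}$. For $b<4$ it succeeds outside a flagged event of probability at most $e^{-n^2/128}$.

**Proof.** Following [21], take the region under the graph of $e^{-x^2/2}$ and flip its left half by $y\mapsto1-y$. A uniform point of the new region still has a standard Gaussian abscissa. The slice at height $y$ is an interval of length
$$\sqrt{2\ln(1/y)}+\sqrt{2\ln(1/(1-y))}\ge1.$$
So the Gaussian law is a mixture of uniform laws on intervals of length at least 1.

For each entry $a$ of $\sqrt nW/\sigma$, the seed supplies such a half-open interval, of length $\Delta$, and a uniform $u\in[0,1)$. Let $z(a)$ be the integer for which $\Delta(z(a)+u)-a$ lies in the interval. This error is uniform on the interval, and hence standard Gaussian overall.

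The encoder sends $z(a)-z(0)$. Given the interval, this is $\lfloor a/\Delta\rfloor$ or $\lceil a/\Delta\rceil$, with mean $a/\Delta$. With $N=n^2$, we have $\sum|a|\le N/\sigma$.

For $b\ge4$, the message has $\ell_1$ norm at most $N(1/\sigma+1)$. Comparing volumes, there are at most $(e(2/\sigma+3))^N\le2^{bN}$ such integer vectors.

For $b<4$, take $\sigma=16$. By Hoeffding's inequality, the $\ell_1$ norm exceeds $N/8$ with probability at most $e^{-N/128}$. Since $\sum_{z\in\mathbb Z}4^{-|z|}=5/3$, at most $4^{N/8}(5/3)^N\le1.99^N$ integer vectors have $\ell_1$ norm at most $N/8$. This leaves room for the flag. ∎

**Proof of Lemma 8.** First let the $f_a$ be polynomials, so that the expectation is a polynomial in $\rho$. Fix $\rho_0\in[0,3/4]$. For $\rho\ge\rho_0$, write $\zeta_a=\sqrt{\rho_0}\,y+\sqrt{1-\rho_0}\,\eta_a$, where $y$ is an independent standard Gaussian and the $\eta_a$ have correlation $\theta=(\rho-\rho_0)/(1-\rho_0)$. Condition on $y$, and let $u_a(\eta_a)=f_a(\zeta_a)$.

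By Gaussian integration by parts, differentiating $\mathbf E\prod_au_a(\eta_a)$ in $\theta$ inserts the operator $\sum_{a<a'}\langle\nabla_a,\nabla_{a'}\rangle$. So the $j$-th derivative at $\theta=0$ is a sum of $\binom m2^j$ terms. Each term contracts the tensors $\mathbf E\nabla^{d_a}u_a$ along a loopless multigraph with $j$ edges and degrees $d_a$.

By repeated Cauchy–Schwarz, such a contraction is at most the product of the Frobenius norms. The Hermite expansion gives $\|\mathbf E\nabla^du\|_F\le\sqrt{d!}\,\|u\|_{L^2}$. Since $d_a\le j$ and $\sum_ad_a=2j$, we have $\prod_ad_a!\le j!^2$. Hence the coefficient of $\theta^j$ is at most $\binom m2^j\prod_a\|u_a\|_{L^2}$ in modulus.

For complex $\rho$ with $|\rho-\rho_0|<1/(4m^2)$, we have $|\theta|<1/m^2$. The series is then at most $2\prod_a\|u_a\|_{L^2}$. Averaging over $y$ and using the Hölder and Jensen inequalities gives the stated bound.

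Polynomials are dense in Gaussian $L^m$. The bound is multilinear, so polynomial approximations converge uniformly on $\Omega_m$. On $[0,3/4]$ they converge to the stated expectation by Hölder's inequality. ∎

**Lemma 10.** For $m\ge2$ and $0<\eta\le1/4$, there are nodes $\rho_j\in[1/2,3/4]$ and real weights $c_j$ with $\sum_jc_j=1$ and $\sum_j|c_j|\le\eta^{-9^{8m^2}}$, such that
$$\Big|\Phi(0)-\sum_jc_j\Phi(\rho_j)\Big|\le\eta\sup_{\Omega_m}|\Phi|$$
for every $\Phi$ that is holomorphic on $\Omega_m$ and real on $[0,3/4]$.

**Proof.** Let $\Delta=1/(16m^2)$ and $d=\lceil\log(2/\eta)\rceil$. Estimate $\Phi$ at a point of $[a-\Delta,a]$ by interpolating at $d+1$ equally spaced nodes of $[a,a+\Delta]$. The weights sum to 1, and their absolute sum is at most $(4d)^d/d!\le11^d\le\eta^{-7}$. Cauchy's estimate bounds the remainder by $2^{-d}\sup|\Phi|$.

So accuracy $\eta^9$ at the nodes gives accuracy $\eta$ at the point. Moving from $1/2$ to $0$ takes $8m^2$ such steps. After $i$ steps, the absolute sum of the weights is at most $\eta^{-a_i}$, where $a_0=0$ and $a_i=7+9a_{i-1}\le9^i$. ∎

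**Proof of Theorem 7.** Use Lemma 9, and output 0 on the flagged event, whose contribution is negligible. By adding noise of its own, the decoder obtains $(Wx,r)+\sigma\zeta/\sqrt n$, with $\zeta$ standard Gaussian in $\mathbb R^{3n}$.

Put $X=\log^{(3L+1)}n$ and $\varepsilon_l=4^l/X$. By homogeneity, it suffices to estimate $g(u)$ from $u+\zeta$ with squared error $O(\varepsilon_L^2n)$, for every $u$. If $X\le C4^L$, the estimate $g(u+\zeta)$ suffices. Assume otherwise.

Let $h_l(u)$ be the $l$-th hidden vector of $g$. We construct $\Lambda_l$-Lipschitz maps $Y_l$ such that
$$|\mathbf EY_l(u+\zeta)-h_l(u)|\le\varepsilon_l\sqrt n\qquad\text{for all }u.\tag{6}$$
Let $Y_0$ be the identity, with $\Lambda_0=1$.

Given $Y_{l-1}$, write $\Lambda=\Lambda_{l-1}$ and put
$$U(y)=\sqrt2A_lY_{l-1}(y/\sqrt2),\qquad \mu=\mathbf EU(u+\sqrt2\zeta).$$
Homogeneity and (6) give $|\mu-A_lh_{l-1}(u)|\le\varepsilon_l\sqrt n/2$. Let $m=\lceil128\Lambda^2/\varepsilon_l^2\rceil$. With $\zeta_a$ as in Lemma 8, define
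$$\Phi_i(\rho)=\mathbf E\operatorname{ReLU}\Big(\frac1m\sum_aU_i(u+\sqrt2\zeta_a)\Big)-\operatorname{ReLU}(\mu_i).$$
The Gaussian Poincaré inequality gives $|\Phi_i(0)|\le\sqrt{2/m}\,\Lambda\le\varepsilon_l/8$.

*Analyticity.* Write
$$\operatorname{ReLU}(\mu_i+s)-\operatorname{ReLU}(\mu_i)=(1+s^2)\chi(s).$$
Then $|\chi|\le|s|/(1+s^2)$ and $|\chi'|\le3/(1+s^2)$. So $\chi$ has bounded $H^1$ norm, and its Fourier transform has bounded $L^1$ norm.

Substitute $s=\frac1m\sum_aS(\zeta_a)$, where $S(\zeta)=U_i(u+\sqrt2\zeta)-\mu_i$. Fourier inversion then expresses $\Phi_i$ as a mixture, of bounded total mass, of the functions
$$\mathbf E\prod_aS(\zeta_a)^{\nu_a}e^{\mathrm i\omega S(\zeta_a)/m},\qquad\sum_a\nu_a\in\{0,2\}.$$
Gaussian concentration gives $\|S\|_{L^{2m}}^2\le Cm\Lambda^2$. By Lemma 8, $\Phi_i$ extends holomorphically to $\Omega_m$ with $|\Phi_i|\le C_4m\Lambda^2$, where $C_4\ge1$. Apply Lemma 10 with $\eta=\varepsilon_l/(8C_4m\Lambda^2)$. It gives $|\sum_jc_j\Phi_i(\rho_j)|\le\varepsilon_l/4$ for every $i$ and $u$.

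*The estimator.* With $\zeta',\zeta'_1,\dots,\zeta'_m$ independent standard Gaussians, define
$$Y_l(y)=\sum_jc_j\,\mathbf E\operatorname{ReLU}\Big(\frac1m\sum_aU\big(y+\sqrt{2\rho_j-1}\,\zeta'+\sqrt{2-2\rho_j}\,\zeta'_a\big)\Big).$$
At $y=u+\zeta$, the $m$ noise vectors have variance 2 and correlation $\rho_j$. So coordinate $i$ of $\mathbf EY_l(u+\zeta)$ equals $\operatorname{ReLU}(\mu_i)+\sum_jc_j\Phi_i(\rho_j)$. There are at most $2n$ coordinates, so (6) follows, with $\Lambda_l=\Lambda\sum_j|c_j|$.

*Growth of the constants.* Suppose $\Lambda_{l-1}$ and $X$ are at most some $Z\ge C$. Then $m\le129Z^4$, and Lemma 10 gives $\Lambda_l\le2^{2^{2^Z}}$. Starting from $Z=X$, we obtain $\Lambda_L\le\log n$.

By (6) and the Poincaré inequality, $v^TY_L(u+\zeta)$ has mean squared error at most $\varepsilon_L^2n+\log^2n\le2\varepsilon_L^2n$. Multiplying by $\sigma^2/n$ proves the theorem. ∎
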